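# On principal components regression with several indices: a sharp threshold at rank 4d

Claude

*Autonomous unpublished manuscript*

**Abstract** In single-index regression with a Hilbertian predictor, an arctangent law gives the probability that one principal component is more correlated with a scalar response than another. We extend this law to models with $d$ indices, an arbitrary link, and a response in any separable Banach space. The predictor is elliptical, and the random index directions have a scatter operator that shares its eigenvectors. The resulting lower bound is uniform over links and spectra, and is asymptotically attained. It shows that from rank $4d+O(d^{3/4})$ onwards, each component is more likely than not to beat any given later one. The constant 4 is optimal: at lower ranks a smooth bounded link can reverse the tendency. For linear models with a Hilbertian response, we show that the classical law is a lower bound at every rank.

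**Keywords** principal components regression · multi-index models · Hilbertian random variables · Wishart distribution · Anderson's inequality

## 1 Introduction

A regression with many predictors, or with a functional predictor, is often simplified by keeping a few principal components. These are computed without looking at the response, so it is not evident that the retained components should predict better than the discarded ones. Cook (2007) recounts the long argument over this practice.

Li (2007) suggested a probabilistic explanation: if the regression is drawn at random, a component with larger variance should tend to be more correlated with the response. Artemiou and Li (2009) proved a pairwise version for linear models, and Ni (2011) computed the probability. Artemiou and Li (2013) allowed an unknown link. Jones and Artemiou (2020) passed to Hilbertian predictors, and asked what happens when the response is Hilbertian too.

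In those results the response depends on one linear index. The link then cancels from the ratio of two correlations, which leaves a Cauchy variable. With several indices, the usual situation in sufficient dimension reduction, the link does not cancel. It weights the indices according to their covariance matrix, and that matrix involves the very coefficients being compared.

We determine how much harm this can do. For the $i$th component in a $d$-index model, the classical probability $\frac2\pi\arctan\sqrt r$ becomes, in the worst case and asymptotically,

$$\frac2\pi\arctan s_\gamma(r),\qquad s_\gamma(r)=(1-\gamma)\sqrt r+\frac{\gamma}{\sqrt r},\qquad \gamma=\sqrt{d/i}.\tag{1}$$

Here $r>1$ is the variance ratio of the two components, weighted by the scatter of the directions. The value (1) exceeds $1/2$ for every $r>1$ exactly when $i\ge4d$. Whenever it exceeds $1/2$, the bound also holds for responses of any dimension.

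Section 2 recalls the earlier work. Section 3 states the supporting lemmas and the new theorems, and Section 4 discusses their scope. Appendix A collects definitions and standard facts, and Appendix B contains the proofs.

**Remark 1** The predictor $X$ is a centred element of a separable Hilbert space $\mathcal H$. Its covariance operator $\Gamma$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with eigenvectors $\phi_k$, and $\xi_k=\langle\phi_k,X\rangle/\sqrt{\lambda_k}$. We treat $\Gamma$ as fixed; if it is random, all statements apply conditionally on it. The regression coefficients $G$ are random and independent of $X$. The response $Y$ lies in a separable Banach space $\mathcal Y$, with $\mathbb E(\|Y\|^2\mid G)<\infty$, and

$$\rho_k=\frac{\|\mathbb E(\xi_kY\mid G)\|^2}{\mathbb E(\|Y-\mathbb E(Y\mid G)\|^2\mid G)}.$$

For scalar $Y$ this is the squared correlation. For Hilbertian $Y$ it is the fraction of variance explained by linear regression on $\xi_k$.

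## 2 Review of previous results

For a spherical coefficient vector in $\mathbb R^p$, Ni (2011) and Artemiou and Li (2013) obtained $\mathbb P(\rho_i>\rho_j)=\frac2\pi\arctan\sqrt{\lambda_i/\lambda_j}$. The closest result to ours is the following extension, which rests on the Cauchy ratios of Arnold and Brockett (1992).

**Theorem 1** (Jones and Artemiou 2020, Theorems 5 and 6) *Suppose:*

1. *$Y$ is scalar and $Y\perp\!\!\!\perp X\mid(\langle g,X\rangle,g)$*
2. *$\mathbb E(\langle g,X\rangle Y\mid g)\neq0$ almost surely*
3. *$\mathbb E(X\mid\langle g,X\rangle,g)$ is linear in $\langle g,X\rangle$*
4. *$(\sqrt{\lambda_i}\langle\phi_i,g\rangle,\sqrt{\lambda_j}\langle\phi_j,g\rangle)$ is centred, elliptical and almost surely nonzero, with nonsingular scatter matrix $T$.*

*Then*

$$\mathbb P(\rho_i>\rho_j)=p(T):=\frac12+\frac1\pi\arctan\frac{T_{11}-T_{22}}{2\sqrt{\det T}}.$$

We have rewritten their formula and made one correction. Their statement uses the Cauchy parameters of $\langle\phi_i,g\rangle/\langle\phi_j,g\rangle$, whereas the event concerned requires those of the reciprocal. For diagonal $T$ we have $p(T)=\frac2\pi\arctan\sqrt r$ with $r=T_{11}/T_{22}$.

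Later work treats kernel principal components under unitary invariance assumptions (Jones, Artemiou and Li 2020; Jones and Artemiou 2021) and replaces correlation by mutual information (Artemiou 2021); see also Jones (2023). We know of no earlier bound for the principal components of $X$ itself in a model with several indices and an unrestricted link.

Our extremal examples involve the smallest eigenvector of a sample covariance matrix. Overlaps of sample and population eigenvectors were studied by Ledoit and Péché (2011) and Bloemendal et al. (2016). The eigenvector limit used in the proof of Theorem 3 is of the type found there, and we do not claim it as new.

## 3 Main Results

We first describe the model, with directions $G=(g_1,\dots,g_d)$.

**Assumption 1** *$X$ is elliptical, in the sense that each vector $(\xi_1,\dots,\xi_m)$ is spherically distributed.*

**Assumption 2** *The vectors $G_k=(\langle\phi_k,g_1\rangle,\dots,\langle\phi_k,g_d\rangle)^T$ satisfy $G_k=\sqrt{\psi_k}\,\Omega z_k$. Here the $z_k$ are independent $N(0,I_d)$ vectors, $\Omega$ is an invertible random matrix independent of them, and the constants $\tau_k=\lambda_k\psi_k$ are positive and summable.*

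This covers independent Gaussian directions with covariance $\sum\psi_k\,\phi_k\otimes\phi_k$, their scale mixtures, and correlated versions of both. The vector of indices and its covariance are

$$U=\sum_k\sqrt{\lambda_k}\,\xi_kG_k,\qquad S_G=\operatorname{Var}(U\mid G)=\sum_k\lambda_kG_kG_k^T.$$

These series make sense even when $\sum\psi_k=\infty$. By Kingman (1972), the case $d=1$, $\psi_k\equiv1$ is the sphericity assumption in Theorem 5 of Jones and Artemiou (2020).

**Assumption 3** *$\mathbb E(Y\mid X,G)=f(U,S_G)$ for a measurable $f$. Almost surely, $\mathbb E(\xi_kY\mid G)\ne0$ for some $k$.*

The first condition holds for every model $Y=F(\langle g_1,X\rangle,\dots,\langle g_d,X\rangle,\varepsilon)$ with independent noise, and it permits standardised indices. When $d\ge2$, the link cannot be allowed to depend freely on $G$, since $Y=m^TU$ with $m\perp G_i$ has $\rho_i=0$.

Three lemmas lead to the main theorem. The first takes the place of the Cauchy ratio. Rotatable pairs are defined in Appendix A.

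**Lemma 1** *Let $(x,y)$ be rotatable, and let $N$ be a continuous seminorm with $N(x)+N(y)>0$ almost surely. For $s>1$,*

$$\mathbb P(N(y)<sN(x))\ge\tfrac2\pi\arctan s.$$

*If $N$ is the absolute value of a linear functional, equality holds for all $s>0$.*

The second lemma reduces the regression to a finite-dimensional problem.

**Definition 1** Let $R\sim W_d(n,I)$, $x\sim N(0,B)$ and $y\sim N(0,B/r)$ be independent, with $B\succ0$. Put $S=R+xx^T+yy^T$. A *Wishart comparison* with parameters $(n,d,B,r)$ is a measurable family $(N_S)$ of nonzero seminorms on $\mathbb R^d$. Its *value* is $\mathbb P(N_S(y)<N_S(x))$. It is *scalar* if each $N_S$ is the absolute value of a linear functional.

**Lemma 2** *Let Assumptions 1–3 hold. Let $\mathcal I$ be a set of $n\ge d$ ranks other than $i$ and $j$, and put $\tau_*=\min_{k\in\mathcal I}\tau_k$. Then $\mathbb P(\rho_i>\rho_j)$ is an average of values of Wishart comparisons with parameters $(n,d,B,\tau_i/\tau_j)$, where $B\preceq(\tau_i/\tau_*)I$. The comparisons are scalar if $Y$ is scalar.*

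Most of the work lies in the third lemma.

**Lemma 3** *For each $\gamma_0<1$ there are $C$ and $n_0$ with the following property. Consider a Wishart comparison with $n\ge n_0$, $\gamma=\sqrt{d/n}\le\gamma_0$, $B\preceq I$ and $1<r\le n$. Put $\eta=n^{-1/3}$ and $s=s_\gamma(r)r^{-C\eta}$. If $s>1$, or if the comparison is scalar, its value is at least $\frac2\pi\arctan s-C\eta\log r$.*

We can now state the main result.

**Theorem 2** *For each $\gamma_0\in(0,1)$ there is an $i_0$, depending only on $\gamma_0$, with the following property. Suppose:*

1. *Assumptions 1–3 hold*
2. *$i_0\le i<j$ and $d\le\gamma_0^2\,i$*
3. *$\tau_k\ge\tau_i$ for $k<i$, and $r=\tau_i/\tau_j>1$.*

*Put $\gamma=\sqrt{d/i}+i^{-1/4}$. If $Y$ is scalar, or if $s_\gamma(r)>1$, then*

$$\mathbb P(\rho_i>\rho_j)\ \ge\ \frac2\pi\arctan\left((1-\gamma)\sqrt r+\frac\gamma{\sqrt r}\right)-i^{-1/4}\left(1-\frac1r\right).\tag{2}$$

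No smoothness of the link, decay rate or eigenvalue gap is required. The factor $1-1/r$ in the error is important, because it lets (2) exceed $1/2$ however close $r$ is to 1. Adjacent components of a polynomially decaying spectrum have $r$ close to 1.

The bound cannot be improved even for very well-behaved models. Call a model satisfying Assumptions 1–3 *regular* if:

- $X$ is Gaussian with infinitely many positive eigenvalues, all distinct;
- $g_1,\dots,g_d$ are independent copies of $X$;
- $Y=f(U)$ for a fixed smooth bounded real function $f$.

**Theorem 3**

1. *If $1\le i<d$, the infimum of $\mathbb P(\rho_i\ge\rho_{i+1})$ over regular models is $0$.*
2. *Fix $r>1$, and let $i\to\infty$ with $\sqrt{d/i}\to\gamma\in(0,1)$. There are regular models with $\tau_i/\tau_{i+1}=r$ for which both $\mathbb P(\rho_i>\rho_{i+1})$ and $\mathbb P(\rho_i\ge\rho_{i+1})$ tend to $\frac2\pi\arctan s_\gamma(r)$.*

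With only two indices, therefore, the second component can beat the first with probability arbitrarily close to one.

Let $i^*(d)$ be the least rank such that $\mathbb P(\rho_i>\rho_j)>1/2$ whenever $i^*(d)\le i<j$ and conditions 1 and 3 of Theorem 2 hold, for every response space.

**Corollary 1** *There is an absolute constant $C$ such that $d\le i^*(d)\le4d+Cd^{3/4}$ for all $d$. Moreover, $i^*(d)/d\to4$ as $d\to\infty$.*

Two more elementary results apply at every rank, including the first. The next one restricts the spectrum instead of the rank.

**Proposition 1** *In the setting of Lemma 2, suppose $n\ge d+4$ and $r=\tau_i/\tau_j>1$. Then*

$$\mathbb P(\rho_i>\rho_j)\ge\frac2\pi\arctan\sqrt r-\frac{d\,\tau_i}{\tau_*\sqrt{2(n-d-3)}}.$$

The last result restricts the link and dispenses with Assumptions 1–3. It contains Theorem 1 and answers the question about Hilbertian responses for single-index and linear models.

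**Theorem 4** *Let $\mathcal Y$ be a Hilbert space.*

1. *Theorem 1 holds for $\mathcal Y$-valued $Y$.*
2. *Suppose $\mathbb E(Y\mid X,G)=GX$, where $G:\mathcal H\to\mathcal Y$ is a random bounded operator of any rank. Suppose*
$$(\sqrt{\lambda_i}\,G\phi_i,\sqrt{\lambda_j}\,G\phi_j)^T=F(W_1,W_2)^T,$$
*where $F$ is a fixed invertible $2\times2$ matrix and $(W_1,W_2)$ is rotatable and almost surely nonzero. Put $T=FF^T$. If $T_{11}>T_{22}$, then $\mathbb P(\rho_i>\rho_j)\ge p(T)>1/2$.*

For $\mathcal Y=\mathbb R$, the distributional hypothesis in part 2 is condition 4 of Theorem 1, so this bound is also sharp.

## 4 Discussion

The advantage of higher-ranked components survives the passage to infinite-dimensional responses. It survives the passage to several indices only in part. An arbitrary link can reverse comparisons among roughly the first $4d$ components, but not beyond them. For scalar responses, (1) interpolates between the classical law at $\gamma=0$ and its complete reversal at $\gamma=1$.

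Theorem 2 assumes an elliptical predictor and a scatter operator that is diagonal in the principal component basis. Theorems 1 and 4 need neither assumption. We have not made $i_0$ explicit or optimised the exponent $1/4$, and the exact value of $i^*(d)$ for $d\ge2$ remains open.

## A Essential Definitions

**Definition 2** A pair $(x,y)$ of random elements of a separable Banach space is *rotatable* if, for every $\alpha$, it has the law of $(x\cos\alpha+y\sin\alpha,\,-x\sin\alpha+y\cos\alpha)$.

For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{HS}$ are the operator, trace and Hilbert–Schmidt norms, and $\preceq$ is the positive semidefinite order. The Euclidean norm is $|\cdot|$. We use the following standard facts.

**(F1)** (Anderson 1955) If $h\ge0$ is even, log-concave and integrable, and $K$ is symmetric and convex, then $a\mapsto\int_Kh(z+a)\,dz$ is maximal at $0$. If $h$ is also $C^2$ with compact support, it follows that $\int_K\nabla^2h\preceq0$.

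**(F2)** (Brascamp and Lieb 1976) A density $e^{-V}$ on a convex set with $\nabla^2V\succeq cI$ satisfies $\operatorname{Var}h\le c^{-1}\mathbb E|\nabla h|^2$. Applying this to powers of $h-\mathbb Eh$ gives $\|h-\mathbb Eh\|_{L^p}\le C_{p,c}\|\nabla h\|_{L^p}$ for $p\ge2$.

**(F3)** (Boucheron et al. 2013) A 1-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{a(h-\mathbb Eh)}\le e^{a^2/2}$ for all real $a$.

**(F4)** (Muirhead 1982; Chikuse 2003) The Wishart law $W_d(n,\Xi)$ has density proportional to $(\det R)^{(n-d-1)/2}e^{-\operatorname{tr}(\Xi^{-1}R)/2}$. If $\Xi=I$ and $v\ne0$, then $|v|^2/(v^TR^{-1}v)\sim\chi^2_{n-d+1}$. In polar coordinates $W=OR^{1/2}$, with $O^TO=I$, Lebesgue measure on $n\times d$ matrices is proportional to $(\det R)^{(n-d-1)/2}\,dR\,dO$.

**(F5)** (Davidson and Szarek 2001; Silverstein 1985) Let $R\sim W_d(n,I)$. With probability at least $1-2e^{-a^2/2}$, all eigenvalues of $R^{1/2}$ lie within $\sqrt d+a$ of $\sqrt n$. If $\sqrt{d/n}\to\gamma\in(0,1)$, the least eigenvalue of $R/n$ tends to $(1-\gamma)^2$ in probability.

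We also use the fact that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

## B Proofs

### Proof (Lemma 1)

Average over the angle of rotation. It then suffices to fix $(x,y)$ and consider the nonzero seminorm $\nu(a,b)=N(ax+by)$ on $\mathbb R^2$. With $e_\alpha=(\cos\alpha,\sin\alpha)$, we must show that the closed set

$$F=\{\alpha\in\mathbb R/\pi\mathbb Z:\ \nu(e_{\alpha+\pi/2})\ge s\,\nu(e_\alpha)\}$$

has length at most $\beta_0=2\arctan(1/s)<\pi/2$.

Let $\alpha,\alpha+\beta\in F$ with $0<\beta\le\pi/2$. We have

$$\sin\beta\;e_{\alpha+\pi/2}=e_{\alpha+\beta}-\cos\beta\;e_\alpha,\qquad \sin\beta\;e_{\alpha+\beta+\pi/2}=\cos\beta\;e_{\alpha+\beta}-e_\alpha.$$

Apply $\nu$, add, and divide by $\nu(e_\alpha)+\nu(e_{\alpha+\beta})>0$. This gives $s\sin\beta\le1+\cos\beta$, that is, $\beta\le\beta_0$.

Hence the open $(\pi/2-\beta_0)$-neighbourhood of $F+\pi/2$ misses $F$. If $F$ is nonempty, this neighbourhood is not the whole circle, so its length is at least $|F|+\pi-2\beta_0$. Thus $2|F|+\pi-2\beta_0\le\pi$, as required.

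For a linear functional, $\nu(e_\alpha)$ is proportional to $|\cos(\alpha-\alpha_0)|$, and $|F|=2\arctan(1/s)$ for every $s>0$. □

### Proof (Lemma 2)

Put $a_k=\sqrt{\lambda_k}G_k$ and condition on $G$. By Assumption 1, the law of any finite family of linear combinations of the scores is determined by its covariance matrix. So $U$ has the law of $S_G^{1/2}\zeta$, where $\zeta=(\xi_1,\dots,\xi_d)^T$.

The residual $e=\xi_k-a_k^TS_G^{-1}U$ is uncorrelated with $U$. Hence $(e,U)$ and $(-e,U)$ have the same law, and $\mathbb E(e\mid U,G)=0$. Therefore $\|\mathbb E(\xi_kY\mid G)\|=\widetilde N_{S_G}(a_k)$, where

$$\widetilde N_\Xi(a)=\big\|\mathbb E\{(a^T\Xi^{-1/2}\zeta)\,f(\Xi^{1/2}\zeta,\Xi)\}\big\|.$$

At $\Xi=S_G$ this seminorm is almost surely defined and nonzero. Wherever it is not, replace it by the absolute value of the first coordinate.

Let $W=OR_0^{1/2}$ be the matrix with rows $\sqrt{\tau_k}z_k^T$, $k\in\mathcal I$. Its density is proportional to $\exp\{-\operatorname{tr}(B_0R_0)/2\}$, where

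$$B_0=O^T\operatorname{diag}(\tau_k^{-1})\,O\preceq\tau_*^{-1}I.$$

By (F4), $R_0\sim W_d(n,B_0^{-1})$ given $O$. Now condition on $O$, on $\Omega$, and on the $z_k$ with $k\notin\mathcal I\cup\{i,j\}$. Then

$$R=B_0^{1/2}R_0B_0^{1/2},\qquad x=\sqrt{\tau_i}\,B_0^{1/2}z_i,\qquad y=\sqrt{\tau_j}\,B_0^{1/2}z_j$$

are distributed as in Definition 1, with $B=\tau_iB_0$. The matrix $S_G$ is a fixed function of $S$, and the fixed invertible map $\Omega B_0^{-1/2}$ sends $x,y$ to $a_i,a_j$. The claim follows. □

### Preparation for Lemma 3

We shrink the variance of $y$ continuously, starting from the rotatable case $r=1$, and follow the conditional probability given $S$. Throughout, $n$ is large, and $c,C$ denote positive constants depending only on $\gamma_0$. Put $\theta=n-d-1\ge cn$.

For $t\ge0$ let $\tau=e^{-2t}$ and $\Sigma=\tau B$. Under $\mathbb P_t$, let $R$, $x$ and $z\sim N(0,I_d)$ be independent, and put

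$$y=\Sigma^{1/2}z,\qquad M=R+yy^T,\qquad S=M+xx^T.$$

Define the convex set

$$\mathcal G=\{M:\ n(1-\gamma-\eta)^2I\preceq M\preceq10nI\}.$$

By (F3) and (F5), all of $R,M,S$ lie in $\mathcal G$ outside an event of probability at most $Ce^{-cn^{1/3}}$, uniformly in $t$.

By (F4), the law $\mu$ of $z$ given $M$ has density $e^{-V}$ on $\{q<1\}$, where

$$V=\tfrac12z^T(I-\Sigma)z-\tfrac\theta2\log(1-q)+\text{const},\qquad q=z^TJz,\qquad J=\Sigma^{1/2}M^{-1}\Sigma^{1/2}.$$

This density vanishes to order $\theta/2$ at the boundary, which justifies the differentiations and integrations by parts below. Set

$$\Lambda=\frac\theta{1-q},\qquad L=\mathbb E_\mu\Lambda,\qquad\delta=\Lambda-L,\qquad P=I-\Sigma+LJ.$$

Then

$$\nabla\Lambda=\frac{2\Lambda^2}\theta Jz,\qquad\nabla V=Pz+\delta Jz,\qquad\nabla^2V=P+\delta J+\frac{2\Lambda^2}\theta Jzz^TJ.\tag{3}$$

For a symmetric convex set $K$, define

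$$\Delta_K=\frac{d}{da}\mu(e^aK)\Big|_{a=0}=\mathbb E_\mu\{1_K(d-z^T\nabla V)\}.$$

Also put $\sigma_t(M)=\mathbb E_\mu|z|^2$. We have $\mathbb E_\mu z^T\nabla V=d$ and $z^T\nabla V\ge\min(1,\theta/\|M\|)|z|^2$. Hence, for every $M\succ0$,

$$0\le\Delta_K\le d,\qquad\sigma_t(M)\le C(n+\|M\|).\tag{4}$$

Finally, for symmetric $Q$ let

$$\ell_Q=\frac{\operatorname{tr}(P^{-1}QP^{-1}J)}{\theta/L^2+\operatorname{tr}(P^{-1}JP^{-1}J)},\qquad Z_Q=P^{-1}(Q-\ell_QJ)P^{-1},\qquad \ell=\ell_I.$$

These are chosen so that $\operatorname{tr}(Z_QJ)=\ell_Q\theta/L^2$.

**Lemma 4** *Let $t\ge0$ and $M,M'\in\mathcal G$.*

*(a) If $|\kappa|\le2$ and $I-\ell J\succeq\kappa P$, then for every symmetric convex $K$,*

$$-\operatorname{Cov}_\mu(1_K,|z|^2)\ge(\kappa-C\eta)\Delta_K-C\eta.$$

*(b) $|\sigma_t(M)-\sigma_t(M')|\le C\tau n^{-1}\|M-M'\|_1$.*

### Proof (Lemma 4)

Write $h=O(a)$ if $\|h\|_{L^p(\mu)}\le C_pa$ for each fixed $p$ and all large $n$, uniformly in $t$, $B$ and $M\in\mathcal G$. Only finitely many $p$ will be needed.

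*Step 1: moments.* On $\mathcal G$ we have $\|J\|\le C/n$ and $\nabla^2V\succeq I-\Sigma+\theta J\succeq cI$. Integration by parts gives

$$\mathbb E_\mu(\Lambda^pz^T\nabla V)=d\,\mathbb E_\mu\Lambda^p+\frac{2p}\theta\,\mathbb E_\mu\{\Lambda^p(\Lambda-\theta)\}.$$

Since $z^T\nabla V\ge\Lambda-\theta$, we get $\mathbb E_\mu\Lambda^{p+1}\le(\theta+2d)\mathbb E_\mu\Lambda^p$ for large $n$. Thus $\Lambda=O(n)$, $\theta\le L\le Cn$ and $cI\preceq P\preceq CI$.

Write $[Q]=z^TQz-\mathbb E_\mu z^TQz$ and $u=[J]$. By (F2), (3) and the evenness of $\mu$,

$$v^Tz=O(|v|),\quad|z|=O(\sqrt n),\quad[Q]=O(\sqrt n\|Q\|),\quad\delta=O(\sqrt n),\quad u=O(n^{-1/2}).\tag{5}$$

Next, $\mathbb E_\mu(\nabla V^TP^{-1}Qz)=\operatorname{tr}(P^{-1}Q)$ for any matrix $Q$. The left side equals $\mathbb E_\mu z^TQz+\mathbb E_\mu(\delta\,[JP^{-1}Q])$, so

$$\mathbb E_\mu z^TQz=\operatorname{tr}(P^{-1}Q)+O(\|Q\|).\tag{6}$$

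*Step 2: quadratic forms as second derivatives.* Call $h$ *negligible* if

$$h=\text{const}+u[Q]+O(n^{-1/2})\qquad\text{for some symmetric }Q\text{ with }\|Q\|\le C.$$

Write $h_1\equiv h_2$ if $h_1-h_2$ is negligible. A negligible function differs from its mean by $O(1)$.

Expanding $q=1-\theta/\Lambda$ gives

$$(L^2/\theta)\,q=\text{const}+\delta-\delta^2/L+\delta^3/(L\Lambda).$$

So $\delta=(L^2/\theta)u+O(1)$. Together with (5), (6) and $u^2=u[J]$, this yields

$$\delta^2/n\equiv0,\qquad\delta\equiv(L^2/\theta)\,q,\qquad\delta\,z^TQz\equiv\delta\operatorname{tr}(P^{-1}Q)\quad\text{if }\|Q\|\le C/n.\tag{7}$$

For symmetric $Z$ and smooth $w$, define

$$\mathcal D_Zw=e^V\operatorname{tr}\{Z\nabla^2(we^{-V})\}=w\,\mathcal D_Z1-2\nabla w^TZ\nabla V+\operatorname{tr}(Z\nabla^2w).$$

This function has $\mu$-mean zero. By (3),

$$\mathcal D_Z1=z^TPZPz+2\delta\,z^TPZJz-\operatorname{tr}(ZP)-\delta\operatorname{tr}(ZJ)+\Big(\delta^2-\frac{2\Lambda^2}\theta\Big)z^TJZJz.$$

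Suppose $\|Z\|\le C$. Then $z^TJZJz$ is a constant of size at most $C/n$ plus $O(n^{-3/2})$, so the last term is negligible. By (7),

$$\mathcal D_Z1\equiv z^TPZPz+\delta\operatorname{tr}(ZJ).$$

If $\|Q\|\le C$, then $|\ell_Q|\le Cn$ and $\|Z_Q\|\le C$. Using (7), the choice of $\ell_Q$, and $z^T\nabla V=z^TPz+\delta q$, we obtain

$$\mathcal D_{Z_Q}1\equiv z^TQz,\qquad\mathcal D_{P^{-1}}1\equiv z^T\nabla V.\tag{8}$$

In particular, $\mathcal D_{Z_Q}1=[Q]+O(1)$.

*Step 3: the effect of negligible terms.* Let $A=-\int_K\nabla^2e^{-V}$, which is positive semidefinite by (F1). We claim that every negligible $h$ satisfies

$$|\operatorname{Cov}_\mu(1_K,h)|\le C\eta(1+\operatorname{tr}A).\tag{9}$$

It suffices to treat $h=u[Q]$. Put $w=\eta\sin(u/\eta)$ and $Z=Z_Q$. Then $w-u=O(n^{-5/6})$, $\cos(u/\eta)=1+O(\eta)$, and

$$\nabla w=2\cos(u/\eta)Jz,\qquad\nabla^2w=2\cos(u/\eta)J-\frac4\eta\sin(u/\eta)\,Jzz^TJ.$$

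By (5) and (8), $w\,\mathcal D_Z1=u[Q]+O(\eta)$. By (3) and (5), each of $\nabla w^TZ\nabla V$ and $\operatorname{tr}(Z\nabla^2w)$ is a bounded constant plus $O(\eta)$. Therefore

$$u[Q]=\mathcal D_Zw+\text{const}+O(\eta).$$

On the support, $Jzz^TJ\preceq qJ\preceq J$. Hence $\nabla^2\log(2\eta\pm w)\preceq C(n\eta^2)^{-1}I=C\eta I$ everywhere on it. So both functions $(2\eta\pm w)e^{-V}$ are even and log-concave.

By (F1), the matrix $A_w=-\int_K\nabla^2(we^{-V})$ satisfies $-2\eta A\preceq A_w\preceq2\eta A$. Summing over an eigenbasis of $A_w$ gives $\|A_w\|_1\le2\eta\operatorname{tr}A$. Since $\mathbb E_\mu(1_K\mathcal D_Zw)=-\operatorname{tr}(ZA_w)$, (9) follows.

*Step 4: part (a).* By (8) and (9), the identities

$$-\operatorname{Cov}_\mu(1_K,|z|^2)=\operatorname{tr}(Z_IA),\qquad\Delta_K=\operatorname{tr}(P^{-1}A)$$

hold up to errors of at most $C\eta(1+\operatorname{tr}A)$. The second gives $\operatorname{tr}A\le C(1+\Delta_K)$. The hypothesis says that $Z_I\succeq\kappa P^{-1}$, so $\operatorname{tr}(Z_IA)\ge\kappa\operatorname{tr}(P^{-1}A)$. This proves (a).

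*Step 5: part (b).* Let $|v|=1$ and $k=\Sigma^{1/2}M^{-1}v$, so that $|k|^2\le C\tau/n^2$. When $M$ moves in the direction $vv^T$, the derivative of $J$ is $-kk^T$. The derivative of $\sigma_t$ is therefore $\frac12\operatorname{Cov}_\mu(|z|^2,h)$, where $h=\Lambda(k^Tz)^2=O(n|k|^2)$. By (8) and integration by parts,

$$\operatorname{Cov}_\mu(|z|^2,h)=\mathbb E_\mu(\nabla h^TZ_I\nabla V)+O(n|k|^2),$$

where

$$\nabla h=\frac{2\Lambda^2}\theta(k^Tz)^2Jz+2\Lambda(k^Tz)k.$$

By (3) and (5), $z^TJZ_I\nabla V=O(1)$ and $k^TZ_I\nabla V=O(|k|)$. So the derivative has size at most $Cn|k|^2\le C\tau/n$. This bounds the operator norm of the gradient of $\sigma_t$. Integrating along a segment in $\mathcal G$ proves (b). □

### Proof (Lemma 3)

*Step 1: the values of $L$ and $\ell$.* In this step $O(\cdot)$ refers to $L^p(\mathbb P_t)$. By the Sherman–Morrison formula and (F4),

$$\Lambda=\theta(1+y^TR^{-1}y)=\theta+|y|^2\,\theta/\chi^2_{\theta+2}=L_0+O(\sqrt n),\qquad L_0=\theta+\operatorname{tr}\Sigma.\tag{10}$$

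Conditioning on $M$ gives $L=L_0+O(\sqrt n)$.

Now restrict to the event $R,M\in\mathcal G$, on which (5) and (6) remain available. Put

$$J_R=\Sigma^{1/2}R^{-1}\Sigma^{1/2}=J+\frac\Lambda\theta Jzz^TJ,\qquad H(a)=(I-\Sigma+aJ_R)^{-1}J_R.$$

For $a,a'\ge\theta$ we have $\|H(a)\|\le C/n$ and $\|H(a)-H(a')\|\le C|a-a'|/n^2$.

Since $z$ is independent of $R$, we have $z^TH(L_0)z=\operatorname{tr}H(L_0)+O(n^{-1/2})$. The same then holds with $L$ in place of $L_0$. The matrix $H(L)-P^{-1}J$ has rank at most two and norm at most $C/n$. Also, by (5) and (6),

$$\operatorname{tr}(P^{-1}J)=q+O(n^{-1/2})=1-\theta/L+O(n^{-1/2}).$$

Hence $L\,z^TH(L)z=\operatorname{tr}\Sigma+O(\sqrt n)$.

On the other hand, $J_Rz=(\Lambda/\theta)Jz$, and the Sherman–Morrison formula gives

$$L\,z^TH(L)z=\frac{z^TP^{-1}Jz}{\theta/(L\Lambda)+z^TJP^{-1}Jz}.$$

By (5) and (6), the numerator and denominator differ from those of $\ell$ by $O(n^{-1/2})$ and $O(n^{-3/2})$ respectively. Both numerators are $O(1)$, and both denominators have reciprocal $O(n)$. Thus $\ell=\operatorname{tr}\Sigma+O(\sqrt n)$.

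Let $\mathcal G_t$ be the set of $M\in\mathcal G$ with $|L-L_0|\le n\eta$ and $|\ell-\operatorname{tr}\Sigma|\le n\eta$. Markov's inequality with $p=48$ gives $\mathbb P_t(M\notin\mathcal G_t)\le Cn^{-8}$.

*Step 2: a matrix inequality.* Define

$$\kappa(t)=\frac{1-\gamma-\gamma\tau}{1-\gamma+\gamma\tau}=\frac d{dt}\log s_\gamma(e^{2t})\in[-1,1],\qquad a=\frac{1+\gamma-\gamma\tau}{1-\gamma+\gamma\tau}>0.$$

Let $M\in\mathcal G_t$. Put $b=\operatorname{tr}\Sigma/n\le\tau\gamma^2$ and

$$\widetilde J=\frac{n(1-\gamma-\eta)^2}{(1-\gamma)^2}J\preceq\frac{\Sigma}{(1-\gamma)^2}.$$

Up to a matrix of norm at most $C\eta$, the matrix $I-\ell J-\kappa P$ equals

$$(1-\kappa)I+\kappa\Sigma-\{b(1+\kappa)+\kappa(1-\gamma^2)\}\widetilde J.$$

Direct calculation gives

$$\frac{1-\kappa}\tau+\kappa=a,\qquad\tau\gamma^2(1+\kappa)+\kappa(1-\gamma^2)=(1-\gamma)^2a.$$

As $I\succeq\Sigma/\tau$, the first two terms sum to at least $a\Sigma$, while the subtracted term is at most $a\Sigma$. Hence $I-\ell J\succeq(\kappa-C\eta)P$.

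Use Lemma 4(a) on $\mathcal G_t$ and (4) elsewhere. For all $M$ and all symmetric convex $K$,

$$-\operatorname{Cov}_\mu(1_K,|z|^2)\ge(\kappa(t)-C_1\eta)\Delta_K-e_t(M),\tag{11}$$

where $e_t(M)=C\eta+C(n+\|M\|)1_{\{M\notin\mathcal G_t\}}$. By Step 1, $\|e_t\|_{L^2(\mathbb P_t)}\le C\eta$.

*Step 3: $\sigma_t(M)$ is almost a function of $S$.* Given $S$, the pair $(x,y)$ has negative log-density

$$-\tfrac\theta2\log\det(S-xx^T-yy^T)+\tfrac12x^T(B^{-1}-I)x+\tfrac12y^T(\Sigma^{-1}-I)y+\text{const}.\tag{12}$$

Let $W$ be the $d\times2$ matrix $S^{-1/2}(x,y)$. The support is the convex set $\|W\|<1$. The first term of (12) is a constant plus $\frac\theta2\sum_{k\ge1}\operatorname{tr}\{(WW^T)^k\}/k$. Each summand is convex, being a power of a Schatten norm. If $\|S\|\le10n$, the term $k=1$ alone has Hessian at least $cI$, so (F2) applies.

Using Lemma 4(b), extend $\sigma_t$ from $\mathcal G$ to a $(C/n)$-Lipschitz function $\widetilde\sigma$ for the trace norm, truncated to $[0,Cn]$. Since $|x|^2\le\|S\|\le10n$, the map $x\mapsto\widetilde\sigma(S-xx^T)$ is $Cn^{-1/2}$-Lipschitz. Its conditional variance is therefore at most $C/n$. The events $\|S\|>10n$ and $M\notin\mathcal G$ are controlled by (4) and their probability bound. We conclude that

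$$\|\sigma_t(M)-\mathbb E_t(\sigma_t(M)\mid S)\|_{L^2(\mathbb P_t)}\le Cn^{-1/2}.\tag{13}$$

*Step 4: a differential inequality.* Let $t_1=\frac12\log r$. Define $\beta$ by $\beta'=\kappa-C_1\eta$ and $\beta(t_1)=0$, and put

$$\pi_t(S)=\mathbb P_t\big(e^{\beta(t)}N_S(y)<N_S(x)\mid S\big).$$

The substitution $y\mapsto e^{-\beta(t)}y$ shows that $\pi_t(S)$ is $C^1$ in $t$. The value of the comparison is $\mathbb E_{t_1}\pi_{t_1}(S)$.

Given $(S,x)$, the vector $z$ has law $\mu$ with $M=S-xx^T$. The event says that $z$ lies in the symmetric convex set

$$K=\{z:\ e^{\beta(t)}N_S(\Sigma^{1/2}z)<N_S(x)\}.$$

At fixed $(x,y)$, the $t$-derivative of (12) is $|z|^2$ plus a constant. So the law of total covariance gives

$$\partial_t\pi_t=\mathbb E_t\{-\operatorname{Cov}_\mu(1_K,|z|^2)-\beta'\Delta_K\mid S\}-\operatorname{Cov}_t\{\mu(K),\sigma_t(M)\mid S\}.$$

Let $F_t(S)$ be the negative part of $\partial_t\pi_t(S)$. By (11), (13) and (4),

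$$\|F_t\|_{L^2(\mathbb P_t)}\le C\eta,\qquad F_t(S)\le C(n+\|S\|).\tag{14}$$

*Step 5: change of measure.* We need to bound $F_t$ under $\mathbb P_{t_1}$. The density $p_t$ of $M$ satisfies $\partial_t\log p_t=d-\sigma_t$. By Lemma 4(b) and $\int_0^\infty e^{-2t}dt=1/2$, the function $h=\log(p_{t_1}/p_t)$ is $(C/n)$-Lipschitz on $\mathcal G$ for the trace norm.

Write $M=W^TW$, where now $W$ has $n$ standard Gaussian rows and last row $y^T$. Under $\mathbb P_t$, this matrix is the image of a standard Gaussian vector under a contraction. If $M\in\mathcal G$, then $\|W\|_{HS}\le Cn$. Moreover,

$$\|W^TW-W'^TW'\|_1\le(\|W\|_{HS}+\|W'\|_{HS})\|W-W'\|_{HS}.$$

So on $\{M\in\mathcal G\}$, $h$ agrees with a globally $C$-Lipschitz function $\widetilde h$ of $W$.

By (F3), with probability at least $1/2$ we have both $M\in\mathcal G$ and $\widetilde h\ge\mathbb E_t\widetilde h-C$. As $\mathbb E_te^h=1$, this forces $\mathbb E_t\widetilde h\le C$. A second use of (F3) gives $\mathbb E_t(e^{2h}1_{\{M\in\mathcal G\}})\le C$.

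The vector $x$ is independent of $M$, and its law does not depend on $t$. Hence, by (14) and the Cauchy–Schwarz inequality,

$$\mathbb E_{t_1}F_t=\mathbb E_t(F_te^h1_{\{M\in\mathcal G\}})+\mathbb E_{t_1}(F_t1_{\{M\notin\mathcal G\}})\le C\eta.$$

Integrating over $t$ gives $\mathbb E_{t_1}\pi_{t_1}\ge\mathbb E_{t_1}\pi_0-C\eta t_1$.

At $t=0$, (12) shows that $(x,y)$ is rotatable given any $S$. It has a density, so $N_S(x)>0$ almost surely. Since $e^{-\beta(0)}=s_\gamma(r)e^{-C_1\eta t_1}\ge s$, Lemma 1 gives $\pi_0(S)\ge\frac2\pi\arctan s$. □

### Proof (Proposition 1)

Let $\theta=n-d-1>2$. The derivative of the Wishart log-density in the direction $vv^T$ is $(\theta v^TR^{-1}v-|v|^2)/2$. By (F4), its $L^2$ norm is $|v|^2/\sqrt{2(\theta-2)}$. Integrating along this direction bounds the total variation distance:

$$d_{TV}(R,\,R+vv^T)\le\frac{|v|^2}{\sqrt{8(\theta-2)}}.\tag{15}$$

In Lemma 2 we have $\mathbb E(|x|^2+|y|^2)\le2d\tau_i/\tau_*$. Applying (15) twice shows that replacing $(x,y,S)$ by $(x,y,R)$ costs at most the stated error. The pair $(x,\sqrt r\,y)$ is rotatable and independent of $R$, so Lemma 1 with $s=\sqrt r$ finishes the proof. □

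### Proof (Theorem 2)

Apply Lemma 2 with $\mathcal I=\{1,\dots,i-1\}$, so that $n=i-1$ and $B\preceq I$. For large $i$, the number $\gamma_1=\sqrt{d/n}$ is bounded away from 1, and $\gamma-\gamma_1\ge i^{-1/4}/2$.

First let $r\le n$. Then $\log r\le(1+\log n)(1-1/r)$ and $\eta\log n=o(i^{-1/4})$. Also,

$$s_{\gamma_1}(r)-s_\gamma(r)=(\gamma-\gamma_1)\sqrt r\,(1-1/r),\qquad s_{\gamma_1}(r)(1-r^{-C\eta})\le C\eta\sqrt r\log r.$$

So for large $i$ we have $s_{\gamma_1}(r)r^{-C\eta}\ge s_\gamma(r)$ and $C\eta\log r\le i^{-1/4}(1-1/r)$. Lemma 3 now gives (2).

Next let $r>n$, and keep the same family $(N_S)$. By (15), the laws of $(x,z,S)$ for the ratios $r$ and $n$ are within $Cn^{-1/2}$ in total variation. The event $N_S(B^{1/2}z)<\sqrt r\,N_S(x)$ increases with $r$. By Lemma 3 at ratio $n$, the value is therefore at least $1-C\eta\log n$. For large $i$ this exceeds the right side of (2). □

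### Proof (Theorem 3)

We may assume $d\le i+1$, since a link can ignore some indices. Consider first the limiting spectrum $\tau_1=\dots=\tau_i=1$, $\tau_{i+1}=1/r$, with no further components. Put $a_k=\sqrt{\tau_k}z_k$ and $S=\sum a_ka_k^T$. Almost surely $S$ has simple positive eigenvalues. Let $\omega$ be the least, let $m$ be a unit eigenvector for it, and put

$$\Theta=|a_i^Tm|-|a_{i+1}^Tm|.$$

*Step 1: a fixed link can select $m$.* For Gaussian $X$, we have $\mathbb E\{\xi_kf(U)\mid G\}=a_k^Tm_f(S)$, where $m_f(S)=S^{-1}\mathbb E\{Uf(U)\}$ with $U\sim N(0,S)$. For $b>0$, the link $f_b(v)=b^{-d/2-1}v_1e^{-|v|^2/(2b)}$ gives

$$m_{f_b}(S)=\Phi(b):=\det(S+bI)^{-1/2}(S+bI)^{-1}e_1.$$

Let $c_k(S)$ be the coefficient of $b^k$ in the power series of $\Phi(-b)$. Take $k$th divided differences at the nodes $h,2h,\dots,(k+1)h$, and let $h\downarrow0$. This shows that $c_k$ is a pointwise limit of functions $m_f$, where each $f$ is a fixed finite linear combination of the $f_b$.

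Write $\det(S-bI)^{-1/2}=\sum_lF_l\,(b/\omega)^l$. The $F_l$ are positive with infinite sum. They are bounded, being the convolution of the coefficients of $(1-b)^{-1/2}$ with a summable sequence. Along an eigenvector of $S$ with eigenvalue $\omega'$, the component of $\omega^kc_k$ is that of $e_1$ multiplied by

$$\frac1{\omega'}\sum_{l\le k}F_l\,(\omega/\omega')^{k-l}.$$

This factor diverges if $\omega'=\omega$ and stays bounded otherwise. Since $e_1^Tm\ne0$ almost surely, the direction of $c_k$ tends to $\pm m$. So there are smooth bounded links for which the direction of $m_f(S)$ is arbitrarily close to $\pm m$ in probability.

Fix such a link. Perturb $\tau_1,\dots,\tau_{i-1}$ to make the sequence strictly decreasing, append a small geometric tail, and take $\lambda_k=\psi_k=\sqrt{\tau_k}$. The function $m_f$ is real-analytic and not identically zero, and $S_G$ has a density. So Assumption 3 holds and the model is regular. By continuity of $m_f$, for every $\varepsilon>0$ we obtain a regular model with

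$$\mathbb P(\Theta>0)-\varepsilon\le\mathbb P(\rho_i>\rho_{i+1})\le\mathbb P(\rho_i\ge\rho_{i+1})\le\mathbb P(\Theta\ge0)+\varepsilon.$$

It remains to study the unit vector $v$ with entries $v_k=a_k^Tm/\sqrt\omega$, $k\le i+1$.

*Step 2: part 1.* Take $d=i+1$. Then $v$ is an eigenvector of the Gram matrix $(a_k^Ta_l)$ for its least eigenvalue. As $r\to\infty$, this matrix converges almost surely to one whose kernel is spanned by $e_{i+1}$. Thus $|v_{i+1}|\to1$ and $\mathbb P(\Theta\ge0)\to0$.

*Step 3: part 2.* Use the notation preceding Lemma 4 with $n=i$, $B=I$, $\tau=1/r$ and $z=z_{i+1}$. The present $S$ plays the role of $M$. Put $\zeta=m^Tz$. By (3),

$$m^T\nabla V=(1-\tau+\tau\Lambda/\omega)\,\zeta.$$

By (10), $\Lambda/n\to1-\gamma^2+\tau\gamma^2$ in probability. The matrix $S$ lies between standard Wishart matrices with $n$ and $n+1$ degrees of freedom, so $\omega/n\to(1-\gamma)^2$ by (F5). The coefficient of $\zeta$ therefore tends to

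$$k_\infty=\frac{(1-\gamma+\gamma\tau)^2}{(1-\gamma)^2}=\frac{\tau\,s_\gamma(r)^2}{(1-\gamma)^2}.$$

The event $M\in\mathcal G$ has probability tending to one. On it, both $\zeta$ and its coefficient are bounded in $L^2$, by (5). For smooth compactly supported $h$ we have $\mathbb E_\mu\{h(\zeta)\,m^T\nabla V\}=\mathbb E_\mu h'(\zeta)$. So every subsequential limit of $\zeta$ satisfies $k_\infty\mathbb E\{\zeta h(\zeta)\}=\mathbb Eh'(\zeta)$. This identity characterises $N(0,1/k_\infty)$ (Stein 1972). It follows that $\sqrt n\,v_{i+1}$ converges in law to $N(0,s_\gamma(r)^{-2})$.

Mixing $a_1,\dots,a_i$ by an orthogonal matrix preserves their law and leaves $S$ unchanged. Hence, given $v_{i+1}$, the vector $(v_1,\dots,v_i)$ is uniform on the sphere of radius $(1-v_{i+1}^2)^{1/2}$. Thus $\sqrt n\,(v_i,v_{i+1})$ converges in law to $(Z_1,Z_2/s_\gamma(r))$, with $Z_1,Z_2$ independent standard normal variables. Both $\mathbb P(\Theta>0)$ and $\mathbb P(\Theta\ge0)$ tend to $\frac2\pi\arctan s_\gamma(r)$. □

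### Proof (Corollary 1)

We use the identity

$$s_\gamma(r)-1=(\sqrt r-1)(1-\gamma-\gamma/\sqrt r).\tag{16}$$

In Theorem 2 take $\gamma_0=1/2$, and suppose $\varepsilon=1-2\gamma>0$. Then $s_\gamma(r)\ge1+\varepsilon(1-1/r)/2$. For $0\le h\le1/2$ we have $\frac2\pi\arctan(1+h)\ge\frac12+\frac h6$. Hence

$$\mathbb P(\rho_i>\rho_j)\ge\tfrac12+(\varepsilon/12-i^{-1/4})(1-1/r).$$

Now $\varepsilon\ge(i-4d)/(2i)-2i^{-1/4}$. So the probability exceeds $1/2$ once $i\ge i_0$ and $i-4d>28\,i^{3/4}$. For a large absolute constant $C$, both conditions hold whenever $i\ge4d+Cd^{3/4}$.

Part 1 of Theorem 3 gives $i^*(d)\ge d$. Finally, fix $\gamma\in(1/2,1)$ and $1<r<\gamma^2/(1-\gamma)^2$, so that $s_\gamma(r)<1$ by (16). Part 2 of Theorem 3, with $i=\lfloor d/\gamma^2\rfloor$, gives $\liminf i^*(d)/d\ge\gamma^{-2}$. Let $\gamma\downarrow1/2$. □

### Proof (Theorem 4)

In part 1, conditional independence and linearity give

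$$\mathbb E(\xi_kY\mid g)=\sqrt{\lambda_k}\,\langle\phi_k,g\rangle\,\frac{\mathbb E(\langle g,X\rangle Y\mid g)}{\langle g,\Gamma g\rangle}.$$

Condition 4 represents the two relevant coefficients as $F(W_1,W_2)^T$, with $FF^T=T$ and a real rotatable pair. In part 2, $\mathbb E(\xi_kY\mid G)=\sqrt{\lambda_k}\,G\phi_k$.

In both cases, $\rho_i-\rho_j$ has the sign of $\sum_{a,b}H_{ab}\langle W_a,W_b\rangle$, where $H=F^T\operatorname{diag}(1,-1)F$. This matrix has eigenvalues $h_+>0$ and $-h_-<0$, with $h_+-h_-=T_{11}-T_{22}$ and $h_+h_-=\det T$. Diagonalising $H$ by a rotation gives

$$\mathbb P(\rho_i>\rho_j)=\mathbb P(\|W_2\|<s\|W_1\|),\qquad s=\sqrt{h_+/h_-}.$$

Since $s-1/s=(T_{11}-T_{22})/\sqrt{\det T}$, we have $\frac2\pi\arctan s=p(T)$, and $s>1$ exactly when $T_{11}>T_{22}$. Both parts follow from Lemma 1. □
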